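\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Hb}{\overline{\mathcal{H}}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Singular Perturbation in Reflected Stochastic Control Problems with Boundary Data Depending on the Fast Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

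\begin{document}
\maketitle

\begin{abstract}
We consider a discounted two-scale control problem in which the slow variable is reflected in a compact $C^2$ domain and the fast variable is an uncontrolled, uniformly elliptic diffusion on a torus. The dynamics and the running cost are Lipschitz. The slow noise may be controlled, degenerate and correlated with the fast noise, and the continuous cost of reflection may depend on the fast variable. For normal reflection we prove that the value functions converge uniformly under one condition: at each boundary point where this dependence occurs, there is a state of the fast variable in which no control removes the normal noise. Uniform convergence can be lost if this condition fails at a single point. The effective boundary cost comes from a possibly degenerate Bellman problem on a half-cylinder and is in general not an ergodic average. For H\"older boundary costs satisfying a quantitative form of the condition, the error is bounded by a power of the scale parameter. In $C^3$ domains, when the normal and fast noises are jointly nondegenerate on the boundary, the same results hold for $C^2$ reflection directions depending on the fast variable. A linear boundary condition can then have a nonlinear limit.
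\end{abstract}

\noindent\textbf{Keywords:} Singular Perturbations, Reflected Diffusions, Degenerate Hamilton--Jacobi--Bellman Equations, Boundary Layers, Viscosity Solutions, Rate of Convergence.

\section{Introduction}

A control system with two time scales can often be replaced by an effective system for the slow variable alone. Kushner \cite{Ku} justified this reduction by weak convergence methods. Alvarez and Bardi \cite{AB1,AB2} did so through the Hamilton--Jacobi--Bellman (HJB) equation, using the perturbed test functions of Evans \cite{Ev}. When the fast variable is uncontrolled, the effective Hamiltonian is an average against an invariant measure; see Bardi, Cesaroni and Manca \cite{BCM} and Bardi and Kouhkouh \cite{BK}. Ghilli and Marchi \cite{GM} obtained rates for a class of problems without boundary.

Calixto, da Costa and Valle \cite[Theorem 4.2]{CCV} proved uniform convergence for a normally reflected slow variable with controlled and degenerate noise. Their theorem has no rate and rests on the following restrictions. The slow coefficients and the running cost split into a part depending on the control and a part depending on the fast variable. A strict convexity condition in the control is imposed. The fast coefficients are smooth and satisfy a sign condition, which forces the invariant measure to be Lebesgue measure (Remark \ref{rm:old}). Finally, the cost and the direction of reflection do not depend on the fast variable.

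Quantitative results with a boundary are available for uncontrolled systems. Chen and Wu \cite{CW} give rates for semilinear Neumann problems in convex domains, starting from a strong averaging estimate for slow noise that does not depend on the fast variable. Anagnostakis and Colantoni \cite{AC} treat reflected Brownian motion whose boundary coefficients are switched by a fast finite Markov chain. In the limit these coefficients are replaced by their stationary averages.

Oscillating boundary conditions have also been studied in periodic homogenization, by Tanaka \cite{Ta}, Arisawa \cite{Ar}, Barles, Da Lio, Lions and Souganidis \cite{BDLS}, and Choi and Kim \cite{CK}. We take from these works the idea of defining the effective condition by an ergodic problem in a half-space. They concern uniformly elliptic equations. Here the problem in the boundary layer can degenerate in two ways: the normal noise may vanish on an open set of fast states, and it may be perfectly correlated with the fast noise.

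Our main result, Theorem \ref{tm:main}, concerns Lipschitz dynamics and running costs, with an uncontrolled, periodic and uniformly elliptic fast variable. It extends \cite[Theorem 4.2]{CCV} as follows.
\begin{itemize}
\item The splitting, the convexity, the smoothness and the sign condition are removed.
\item The continuous boundary cost may depend on the fast variable at every boundary point where, in at least one fast state, the normal noise is nonzero for all controls. Elsewhere the slow noise may degenerate arbitrarily.
\item The error is $O(\epsilon^\kappa)$ for some $\kappa>0$ if the boundary cost is H\"older and its oscillation in the fast variable is bounded by a power of the normal noise. This covers every problem in \cite{CCV} with a H\"older boundary cost. The exponent depends on the data, and we do not claim that it is optimal.
\item The direction of reflection may be a $C^2$ oblique field depending on the fast variable, if the domain is $C^3$ and the normal and fast noises are jointly nondegenerate on the boundary.
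\end{itemize}
Two estimates carry the proof. Lemma \ref{lm:two} controls the boundary layer using ellipticity in the fast variable only. Lemma \ref{lm:sums} is a version of the Crandall--Ishii lemma, valid up to the boundary, for functions that solve the equation only against test functions of bounded size.

Section~\S\ref{sec:multi} states the control problem and the hypotheses. Section~\S\ref{sec:eff} constructs the effective Hamiltonian and the effective boundary condition. Section~\S\ref{sec:conv} proves the main theorem.

Section~\S\ref{sec:ex} gives two examples. In the first, a linear boundary condition has a nonlinear limit. In the second, the hypothesis on the normal noise fails at one point and convergence is not uniform. Appendix~\ref{sec:app} contains the tools for comparing approximate solutions.

\section{Multiscale Control Problem with Fast Boundary Data}\label{sec:multi}

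Let $\X=\{\phi\le0\}\subset\R^{d}$ be compact, where $\phi\in C^2_b(\R^{d})$, $\partial\X=\{\phi=0\}$ and $|D\phi|=1$ on $\partial\X$. Put $n=D\phi$ and $\T=\R^{d_Y}/\mathbb Z^{d_Y}$. Let $W$ be a $d_W$-dimensional Brownian motion. The set $\mathcal U$ of controls consists of the processes that are progressively measurable for its augmented filtration and take values in a compact set $\UU\subset\R^m$. For $0<\epsilon\le1$ the state $(X,Y)\in\X\times\T$ solves
\begin{align*}
dX&=\mu_X(X,Y,u)\,dt+\sigma_X(X,Y,u)\,dW-\gamma(X,Y)\,dl,\\
dY&=\epsilon^{-1}\mu_Y(X,Y)\,dt+\epsilon^{-1/2}\sigma_Y(X,Y)\,dW.
\end{align*}
The process $l$ is continuous and nondecreasing, starts at zero, and grows only when $X\in\partial\X$. For a fixed $\beta>0$ the optimal value function is
\[
v^\epsilon(x,y)=\inf_{u\in\mathcal U}\mathbb E_{x,y}\int_0^\infty e^{-\beta t}\big[L(X,Y,u)\,dt+h(X,Y)\,dl\big].
\]
The behavior near the boundary is governed by
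\[
\Sigma(x,y,u)=\begin{pmatrix}-n(x)^\top\sigma_X(x,y,u)\\ \sigma_Y(x,y)\end{pmatrix},
\qquad
\fa(x)=\int_\T\min_{u\in\UU}\big|\sigma_X(x,y,u)^\top n(x)\big|^2\,dy.
\]
We assume:
\begin{itemize}
\item[I] $\mu_X,\sigma_X,L$ are continuous, and Lipschitz in $(x,y)$ uniformly in $u$.
\item[II] $\mu_Y,\sigma_Y$ are Lipschitz, and $\sigma_Y\sigma_Y^\top\ge c_0I$ with $c_0>0$.
\item[III] $h\in C(\partial\X\times\T)$, and $h(x,\cdot)$ is constant at each $x\in\partial\X$ with $\fa(x)=0$.
\item[IV] One of the following holds:
\begin{itemize}
\item[(a)] $\gamma(x,y)=n(x)$;
\item[(b)] $\phi\in C^3_b$, $\gamma\in C^2_b(\R^d\times\T)$, and for all $x\in\partial\X$, $y\in\T$, $u\in\UU$ we have $\ip{\gamma}{n}=1$ and $\Sigma\Sigma^\top>0$.
\end{itemize}
\end{itemize}
By continuity, $\fa(x)>0$ as soon as there is one $y$ with $\sigma_X(x,y,u)^\top n(x)\ne0$ for all $u$. For an oblique field, $\ip{\gamma}{n}=1$ is a normalization of $l$. The next hypothesis is used only for the rate.
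\begin{itemize}
\item[V] $h$ is H\"older continuous, and $\osc h(x,\cdot)\le C\fa(x)^\vartheta$ on $\partial\X$ for some $C,\vartheta>0$.
\end{itemize}
The inequality in V is automatic if $h$ does not depend on $y$, or if $\fa>0$ on $\partial\X$.

\begin{remark}\label{rm:old}
The hypotheses of \cite[Theorem 4.2]{CCV} imply I, II, III and IV(a). The sign condition in hypothesis VI of that paper says that the adjoint of the fast generator maps $1$ to a nonpositive function. That function has integral zero, so it vanishes, and the invariant density is $1$.
\end{remark}

Throughout, $C$ and $c$ are positive constants depending only on the data and $\beta$. The same holds for a large number $N_0$, which we increase finitely many times. Derivatives are measured in operator norm, and $\|\cdot\|_{C^k}$ is the largest supremum norm of a derivative of order at most $k$.

\subsection{The Multiscale HJB Equation}

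Write
\[
\mathcal G^u=\ip{\mu_X}{D_x}+\tfrac12\Tr(\sigma_X\sigma_X^\top D_x^2),\qquad
\cL^x=\ip{\mu_Y(x,\cdot)}{D_y}+\tfrac12\Tr\big(\sigma_Y\sigma_Y^\top(x,\cdot)D_y^2\big).
\]
The HJB problem is
\begin{equation}\label{eq:hjb}
\begin{cases}
\beta v-\min\limits_{u\in\UU}\Big\{\mathcal G^uv+\epsilon^{-1/2}\sum_{i,j}(\sigma_X\sigma_Y^\top)_{ij}\partial^2_{x_iy_j}v+L\Big\}-\epsilon^{-1}\cL^xv=0&\text{in }\operatorname{Int}(\X)\times\T,\\
\ip{\gamma}{D_xv}-h=0&\text{on }\partial\X\times\T.
\end{cases}
\end{equation}
Boundary conditions are always taken in the viscosity sense \cite[Section 7]{CIL}. At a boundary point, a $C^2$ test function must satisfy the inequality for the equation or the inequality for the boundary condition.

We use the following classical facts, valid for each fixed $\epsilon$. The state equation has a unique strong solution \cite{LS}. The function $v^\epsilon$ is continuous, and for exit times $\tau$ of the state from a ball,
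\begin{equation}\label{eq:dpp}
v^\epsilon(x,y)=\inf_{u\in\mathcal U}\mathbb E_{x,y}\Big[\int_0^\tau e^{-\beta t}(L\,dt+h\,dl)+e^{-\beta\tau}v^\epsilon\big(X(\tau),Y(\tau)\big)\Big].
\end{equation}
See \cite[Section 2]{CCV2} for normal reflection and \cite{Li,Bo} for oblique reflection.

It follows that $v^\epsilon$ is a viscosity solution of \eqref{eq:hjb}, with no convexity in $u$. Indeed, suppose that $v^\epsilon-\varphi$ has a strict local maximum, equal to zero, at which the subsolution inequality fails. For some fixed $u\in\UU$, the first expression in \eqref{eq:hjb}, evaluated at $\varphi$ and $u$, is then at least some $c'>0$ in a small ball. We may also assume that $\ip{\gamma}{D_x\varphi}\ge h$ at the points of $\partial\X\times\T$ in this ball, and that $\varphi\ge v^\epsilon+c'$ on the sphere. By It\^o's formula, $v^\epsilon$ at the center exceeds the expectation in \eqref{eq:dpp} for this constant control by at least
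\[
c'\,\mathbb E\Big[\int_0^\tau e^{-\beta t}dt+e^{-\beta\tau}\Big]\ge c'\min\{1,1/\beta\},
\]
which is impossible. At a minimum the reverse inequalities hold for all controls, and the same computation applies.

From here on we use only that $v^\epsilon$ is a continuous viscosity solution of \eqref{eq:hjb}.

\section{Effective Problem}\label{sec:eff}

We construct functions $\Hb$ and $\Gb$ for which the limit problem is
\begin{equation}\label{eq:eff}
\beta\bar v-\Hb(x,D\bar v,D^2\bar v)=0\ \text{ in }\operatorname{Int}(\X),\qquad \Gb(x,D\bar v)=0\ \text{ on }\partial\X.
\end{equation}

\subsection{Interior Cell Problem}

Under II, $\cL^x$ has a unique invariant probability density $\rho_x$, and $c\le\rho_x\le C$. For $f\in L^2(\T)$ the equation below has a unique solution of mean zero, which satisfies
\begin{equation}\label{eq:poisson}
\cL^x\chi+f=\int_\T f\rho_x,\qquad \|\chi\|_{H^2}\le C\|f\|_{L^2},\qquad\|\chi\|_{C^2}\le C\|f\|_{C^{0,1}}.
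\end{equation}
These are standard consequences of the Fredholm alternative and the $H^2$, Schauder and Harnack estimates; see \cite[Chapter 3]{BLP} and \cite[Chapters 6 and 8]{GT}. Harnack's inequality applies to $\rho_x$ because the Lipschitz coefficients put the adjoint in divergence form. The constants are uniform in $x$ because $\cL^x$ is norm continuous in $x$, as a map $H^2\to L^2$ and as a map $C^{2,1/2}\to C^{0,1/2}$.

As in \cite{BCM,BK,CCV}, set
\[
\mathfrak H(x,y,p,M)=\min_{u\in\UU}\big\{\ip{\mu_X}{p}+\tfrac12\Tr(\sigma_X\sigma_X^\top M)+L\big\},\qquad
\Hb(x,p,M)=\int_\T\mathfrak H(x,y,p,M)\rho_x(y)\,dy.
\]
For a Borel map $\mathbf u:\T\to\UU$, let $\bar\mu^{\mathbf u}(x)$, $\bar a^{\mathbf u}(x)$, $\bar L^{\mathbf u}(x)$ be the $\rho_x$-averages of $\mu_X$, $\sigma_X\sigma_X^\top$, $L$ evaluated at $(x,y,\mathbf u(y))$. Measurable selection gives the Bellman form used in \cite{BK}:
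\begin{equation}\label{eq:bellman}
\Hb(x,p,M)=\min_{\mathbf u}\big\{\ip{\bar\mu^{\mathbf u}(x)}{p}+\tfrac12\Tr(\bar a^{\mathbf u}(x)M)+\bar L^{\mathbf u}(x)\big\}.
\end{equation}

\begin{lemma}[Structure of the Effective Hamiltonian]\label{lm:structure}
The coefficients in \eqref{eq:bellman} are bounded and Lipschitz, uniformly in $\mathbf u$. Suppose that $k_1,k_2\ge0$ and
\[
\ip{M\xi}{\xi}-\ip{M'\xi'}{\xi'}\le k_1|\xi-\xi'|^2+k_2(|\xi|^2+|\xi'|^2)\quad\text{for all }\xi,\xi'.
\]
Then
\[
\Hb(x,p,M)-\Hb(x',p',M')\le C\big(k_1|x-x'|^2+k_2+|p-p'|+(1+|p|)|x-x'|\big).
\]
\end{lemma}

\begin{proof}
With $\chi$ as in \eqref{eq:poisson},
\[
\int f(\rho_x-\rho_{x'})=\int\big[(\cL^x-\cL^{x'})\chi\big]\rho_{x'}\le C|x-x'|\,\|f\|_{L^2}.
\]
So $x\mapsto\rho_x$ is Lipschitz into $L^2$, which proves the first claim. Since $\rho_x\ge c$, the map $x\mapsto\sqrt{\rho_x}$ is also Lipschitz into $L^2$. Apply the matrix inequality to corresponding columns of $\sqrt{\rho_x(y)}\,\sigma_X(x,y,\mathbf u(y))$ and $\sqrt{\rho_{x'}(y)}\,\sigma_X(x',y,\mathbf u(y))$. Summing and integrating gives
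\[
\Tr(\bar a^{\mathbf u}(x)M)-\Tr(\bar a^{\mathbf u}(x')M')\le C(k_1|x-x'|^2+k_2).
\]
Now use \eqref{eq:bellman}.
\end{proof}

\subsection{Boundary Cell Problem}

In the stretched variable $z=-\phi(x)/\sqrt\epsilon$, the leading part of the generator is
\[
\cA^{x,u}f(z,y)=\tfrac12\Tr\big(\Sigma\Sigma^\top(x,y,u)D^2_{(z,y)}f\big)+\ip{\mu_Y(x,y)}{D_yf}.
\]
Given $x_0\in\partial\X$ and $g:\T\to\R$, we look for a number $\lambda$ and a bounded function $w$ with
\begin{equation}\label{eq:cell}
-\min_{u\in\UU}\cA^{x_0,u}w=0\ \text{ in }(0,\infty)\times\T,\qquad -\partial_zw=g-\lambda\ \text{ on }\{0\}\times\T.
\end{equation}
Intuitively, $\lambda$ is the least long-run cost per unit of reflection. The functions that we shall extract from $v^\epsilon$ solve \eqref{eq:cell} only in the following sense.

\begin{definition}[Perturbed Layer Solutions]
A bounded upper semicontinuous function $w$ on $[0,R]\times\T$ is an $\eta$-subsolution at $x_0$ with datum $g$ if the following holds. Whenever $f\in C^2$ and $w-f$ has a local maximum at $(z,y)$ with $z<R$, then at that point
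\begin{itemize}
\item either $z=0$ and $-\partial_zf\le g(y)$,
\item or $\min_u\cA^{x,u}f\ge-\eta(1+|\partial_zf|)$ for some $x\in\X$ with $|x-x_0|\le\eta$.
\end{itemize}
An $\eta$-supersolution is bounded and lower semicontinuous and is tested at local minima. The inequalities become $-\partial_zf\ge g(y)$ and $\min_u\cA^{x,u}f\le\eta(1+|\partial_zf|)$.
\end{definition}

We shall use the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} in this form. Let $w$ be upper and $w'$ lower semicontinuous on locally compact sets, let $\psi\in C^2$, and let $w(a)-w'(a')-\psi(a,a')$ have a local maximum. Then for every $\eta>0$ there are symmetric matrices with $\diag(M,-M')\le D^2\psi+\eta I$ such that, at this maximum, $(D_a\psi,M)$ is in the closed superjet of $w$ and $(-D_{a'}\psi,M')$ is in the closed subjet of $w'$.

The next proof uses the concave penalization of Ishii and Lions \cite{IL} and the reflection of Lindvall and Rogers \cite{LR} in the fast variable. The normal variable is handled by a term that absorbs the boundary datum.

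\begin{lemma}[Two-Point Estimate in the Layer]\label{lm:two}
There is $c_1>0$ with the following property. Let $\fa=\fa(x_0)>0$, $\|g\|_{C^2}\le1$, $R\ge1$ and $0<\eta\le\min\{1,c_1\fa/R\}$. Let $w\le2(R-z)$ be an $\eta$-subsolution and $w'\ge-2(R-z)$ an $\eta$-supersolution at $x_0$, both with datum $g$. Then
\[
w(z,y)-w'(z',y')\le C\big(|z-z'|+|y-y'|^{1/2}+\sqrt\eta\,R^2/\fa\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (Barrier).} Let $\chi\ge0$ solve \eqref{eq:poisson} at $x_0$ with $f=-\min_u|\sigma_X^\top n|^2$, normalized by $\min\chi=0$. Put $\Theta=R^2-z^2+\chi(y)$, so that $0\le\Theta\le CR^2$ and $\partial_z\Theta=0$ at $z=0$. The function $\Theta$ has no mixed derivatives. Hence, for $|x-x_0|\le\eta$, all $u$, and $c_1$ small,
\begin{equation}\label{eq:barrier}
\cA^{x,u}\Theta+\eta|\partial_z\Theta|\le\int_\T f\rho_{x_0}+C\eta R\le-c\,\fa.
\end{equation}

\emph{Step 2 (Doubling).} Lift $y,y'$ to $\R^{d_Y}$, and set $\zeta=z-z'$, $\xi=y-y'$, $r=(|\xi|^2+\eta^2)^{1/2}$. We restrict to $|\xi|\le\sqrt{d_Y}$, so $r\le C$. Define $\psi=\psi_1+K_2\,\omega(r)$, where
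\[
\psi_1=3\sqrt{\zeta^2+r^2}-g(y)\,r\arctan\frac\zeta r+r(e^{-z}+e^{-z'}),\qquad
\omega(r)=\int_0^rs^{-1/2}e^{-K_1s}\,ds.
\]
The constants $K_1$, $K_2$, $K_3$ will be chosen large, in this order. In particular $K_2\omega'\ge2$, which makes $\psi$ strictly increasing in $r$. With $\nu=K_3\sqrt\eta/\fa$, it suffices to prove that
\[
w(z,y)-w'(z',y')-\psi-\nu\Theta(z,y)\le0.
\]
Suppose that the maximum of this expression is positive. By periodicity in $y'$ and monotonicity in $r$, a maximum point has $|\xi|\le\sqrt{d_Y}/2$. It also has $z,z'<R$, by $\psi\ge2|\zeta|$ and the bounds on $w,w'$.

With $t=\zeta/r$, the $\zeta$-derivative of the first two terms of $\psi_1$ equals
\[
-g(y)+\Big[\frac{3t}{\sqrt{1+t^2}}+\frac{g(y)t^2}{1+t^2}\Big],
\]
and the bracket has the sign of $t$. If $z=0$, then $t\le0$ and $-\partial_z\psi\ge g(y)+r>g(y)$. If $z'=0$, then $t\ge0$ and $\partial_{z'}\psi\le g(y)-r<g(y')$. Thus the boundary alternative fails strictly for both $w$ and $w'$.

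Apply the Crandall--Ishii lemma to $w-\nu\Theta$ and $w'$. The supersolution inequality provides a point $x'$ and a control value $u$. The subsolution inequality provides a point $x$ and holds for this same $u$. Let $\Sigma,\mu,\sigma$ denote $\Sigma,\mu_Y,\sigma_Y$ at $(x,y,u)$, and let primes denote the values at $(x',y',u)$. Then $|\Sigma-\Sigma'|+|\mu-\mu'|\le Cr$. For an orthogonal $d_W\times d_W$ matrix $Q$, let $e_j$ be the columns of $\binom{\Sigma}{\Sigma'Q}$, and put
\[
\mathcal I_Q[\psi]=\tfrac12\sum_jD^2\psi[e_j,e_j]+\ip{\mu}{D_y\psi}+\ip{\mu'}{D_{y'}\psi}.
\]
Subtract the two inequalities, and use \eqref{eq:barrier} and $|\partial_z\psi|+|\partial_{z'}\psi|\le C$. This gives
\begin{equation}\label{eq:IQ}
c\,\nu\fa\le C\eta+\mathcal I_Q[\psi]\qquad\text{for every }Q.
\end{equation}

\emph{Step 3 (Choice of $Q$).} Each of the functions $\sqrt{\zeta^2+r^2}$, $r\arctan(\zeta/r)$ and $r$ depends only on $(\zeta,\xi)$, has gradient $O(1)$ and has Hessian $O(1/r)$. The last two are $O(r)$, and their coefficients in $\psi_1$ are bounded in $C^2$. For $Q=I$ the increments of $(\zeta,\xi)$ along $e_j$ and along the drift are $O(r)$. The product rule therefore gives
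\[
\mathcal I_I[\psi_1]\le Cr,\qquad \mathcal I_Q[\psi_1]\le C/r\quad\text{for every }Q.
\]
If $|\xi|<2\eta$, take $Q=I$. Then $\mathcal I_I[\omega]\le C\sqrt r$, so $\mathcal I_I[\psi]\le C\sqrt\eta$.

If $|\xi|\ge2\eta$, put $e=\xi/|\xi|$ and $k=\sigma'^\top(\sigma'\sigma'^\top)^{-1}e$. Thus $\sigma'k=e$ and $|k|^2\le1/c_0$. Write $T_Q=\sigma-\sigma'Q$. The reflection $Q_0=I-2kk^\top/|k|^2$ satisfies $T_{Q_0}=T_I+2ek^\top/|k|^2$. So one of the choices $Q=I$, $Q=Q_0$ gives
\[
|T_Q^\top e|^2\ge c_0,\qquad |(I-ee^\top)T_Q|\le Cr.
\]
The Hessian of $\xi\mapsto\omega(r)$ equals $\omega'/r$ on $e^\perp$. Since $\eta^2\le r^2/5$, its eigenvalue along $e$ is
\[
\omega''\frac{|\xi|^2}{r^2}+\omega'\frac{\eta^2}{r^3}\le-\frac{\omega'}5\Big(\frac1r+K_1\Big).
\]
For $K_1$ large we obtain
\[
\mathcal I_Q[\omega]\le\omega'\Big[-\frac{c_0}{10}\Big(\frac1r+K_1\Big)+Cr\Big]\le-\frac{c_0\,\omega'}{10r}.
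\]
For $K_2$ large this gives $\mathcal I_Q[\psi]\le0$.

In both cases \eqref{eq:IQ} yields $cK_3\sqrt\eta\le C\sqrt\eta$, which is false for $K_3$ large.
\end{proof}

\begin{theorem}[Ergodic Constant of the Boundary Layer]\label{tm:cell}
Let $x_0\in\partial\X$, $\fa(x_0)>0$ and $g\in C^2(\T)$.
\begin{itemize}
\item[(i)] There is exactly one number $\lambda=\Lambda_{x_0}(g)$ for which \eqref{eq:cell} has a bounded continuous viscosity solution. There is such a solution $\bar w$ with $|\bar w|\le C\|g\|_{C^2}$.
\item[(ii)] Let $N\ge N_0$, $\fa(x_0)\ge1/N$ and $\|g\|_{C^2}\le N^2$. Suppose that $w\le0$ is an $N^{-22}$-subsolution at $x_0$ on $[0,N^5]\times\T$, with datum $g-\lambda$ and $\max w(0,\cdot)\ge-N^3$. Then $\lambda\le\Lambda_{x_0}(g)+1/N$. For an $N^{-22}$-supersolution $w\ge0$ with $\min w(0,\cdot)\le N^3$, the conclusion is $\lambda\ge\Lambda_{x_0}(g)-1/N$.
\item[(iii)] Under IV(b), $|\Lambda_x(g)-\Lambda_{x'}(g)|\le C\|g\|_{C^2}|x-x'|$ for $x,x'\in\partial\X$.
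\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (Existence).} By positive homogeneity assume $\|g\|_{C^2}\le1$. Consider \eqref{eq:cell} with $\lambda=0$ on $[0,R)\times\T$. It has the subsolution $z-R$ and the supersolution $R-z$. Perron's construction \cite[Sections 4 and 7]{CIL} gives a function $w_R$ between them whose upper envelope is a subsolution and whose lower envelope is a supersolution. Letting $\eta\to0$ in Lemma \ref{lm:two}, we find
\[
|w_R(z,y)-w_R(z',y')|\le C\big(|z-z'|+|y-y'|^{1/2}\big).
\]
Put $\lambda_R=w_R(0,0)/R\in[-1,1]$ and $\bar w_R=w_R-\lambda_R(R-z)$. This function solves the problem with datum $g-\lambda_R$. It vanishes at $z=R$ and is bounded by $C$ at $z=0$. By \eqref{eq:barrier}, for $\nu>0$ the function $\bar w_R-\nu\Theta$ has no interior maximum and $\bar w_R+\nu\Theta$ has no interior minimum. Hence $|\bar w_R|\le C$. The Arzel\`a--Ascoli theorem and the stability of viscosity solutions give, along a sequence $R\to\infty$, a solution $(\Lambda,\bar w)$ of \eqref{eq:cell}. For general $g$ it satisfies $|\Lambda|\le\|g\|_{C^2}$ and $|\bar w|\le C\|g\|_{C^2}$.

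\emph{Step 2 (Proof of (ii) for this $\Lambda$).} Let $R=N^5$ and $\eta=N^{-22}$, and suppose $\lambda>\Lambda+1/N$. The functions
\[
N^{-2}\big[w+(\Lambda+N^{-1})(R-z)\big],\qquad N^{-2}\big[\bar w-\inf\bar w+\Lambda(R-z)\big]
\]
are a $3\eta$-subsolution and a $3\eta$-supersolution with datum $g/N^2$. They satisfy the hypotheses of Lemma \ref{lm:two}, and $\sqrt\eta R^2/\fa\le1$. Take $z=z'=0$, and let $y=y'$ maximize $w(0,\cdot)$. The lemma gives $-N+N^2\le C$, which is false for $N\ge N_0$. Supersolutions are treated symmetrically.

\emph{Step 3 (Uniqueness).} Subtract a constant from a bounded subsolution of \eqref{eq:cell} and let $N\to\infty$ in (ii). Doing the same for supersolutions, we obtain
\begin{equation}\label{eq:liouville}
\begin{aligned}
&\lambda\le\Lambda\ \text{ if \eqref{eq:cell} has a bounded subsolution,}\\
&\lambda\ge\Lambda\ \text{ if \eqref{eq:cell} has a bounded supersolution.}
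\end{aligned}
\end{equation}
This completes (i).

\emph{Step 4 (Proof of (iii)).} Now \eqref{eq:cell} is uniformly elliptic. We use the Evans--Krylov estimate and its Neumann version \cite{Sa,MS}. For a homogeneous, uniformly elliptic Bellman equation with Lipschitz coefficients, solutions are locally $C^{2,\alpha}$ for some $\alpha>0$, up to a flat boundary carrying $C^2$ Neumann data. The local norms are bounded by a constant times the sum of the supremum norm of the solution and the $C^2$ norm of the data.

Let $\|g\|_{C^2}\le1$ and let $\bar w$ be the solution at $x$. Let $M(z)$ and $m(z)$ be its supremum and infimum over $[z,\infty)\times\T$. Adding a small linear function of $z$ and using the maximum principle shows that both are attained on $\{z\}\times\T$. The Krylov--Safonov Harnack inequality \cite[Chapter 9]{GT} gives $M(z+1)-m(z)\le C\big(m(z+1)-m(z)\big)$. Therefore $M-m$ decays exponentially, and $|D\bar w|+|D^2\bar w|\le Ce^{-bz}$ for a constant $b>0$.

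Consequently $\min_u\cA^{x',u}\bar w\ge-C|x-x'|e^{-bz}$, while $\cA^{x',u}e^{-bz}\ge ce^{-bz}$. For a large constant $C'$, the function $\bar w+C'|x-x'|e^{-bz}$ is thus a bounded subsolution at $x'$ with $\lambda=\Lambda_x(g)-bC'|x-x'|$. Apply \eqref{eq:liouville} and exchange $x$ and $x'$.
\end{proof}

\subsection{Effective Boundary Condition}

By \eqref{eq:liouville}, the map $\Lambda_x$ is monotone and positively homogeneous, and $\Lambda_x(g+t)=\Lambda_x(g)+t$ for $t\in\R$. It therefore extends to a $1$-Lipschitz map on $C(\T)$ with $\min g\le\Lambda_x(g)\le\max g$. If $\fa(x)=0$, we define $\Lambda_x$ on constants only, by $\Lambda_x(t)=t$.

\begin{definition}[Effective Boundary Operator]\label{df:gamma}
For $x\in\partial\X$ and $p\in\R^d$,
\[
\Gb(x,p)=-\Lambda_x\big(h(x,\cdot)-\ip{\gamma(x,\cdot)}{p}\big).
\]
\end{definition}

This is well defined by III and IV. The function $\Gb$ is Lipschitz in $p$ uniformly in $x$, and $\Gb(x,p+tn(x))=\Gb(x,p)+t$. Under IV(a),
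\[
\Gb(x,p)=\ip{n(x)}{p}-\bar h(x),\qquad \bar h(x)=\Lambda_x(h(x,\cdot)).
\]

To treat continuous and H\"older costs together, call a pair $(\theta,N)$ \emph{admissible} if $0<\theta\le1$, $N\ge\max\{N_0,1/\theta\}$, and:
\begin{itemize}
\item there is $h_\theta\in C^2(\R^d\times\T)$ with $\|h_\theta\|_{C^2}\le N$ and $|h-h_\theta|\le\theta$ on $\partial\X\times\T$;
\item every $x\in\partial\X$ satisfies $\osc h(x,\cdot)\le\theta$ or $\fa(x)\ge1/N$.
\end{itemize}
Under IV(b) we take $N_0\ge1/\min_{\partial\X}\fa$. Increasing $N$ preserves admissibility. Every $\theta\in(0,1]$ belongs to an admissible pair, because $\fa$ is continuous and positive on the compact set $\{x:\osc h(x,\cdot)\ge\theta\}$. Under V, mollifying a H\"older extension of $h$ shows that $(\theta,C\theta^{-j})$ is admissible for some fixed $j\ge1$.

\begin{lemma}[Regularity of the Effective Boundary Operator]\label{lm:modulus}
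Let $(\theta,N)$ be admissible and let $x,x'\in\partial\X$. Under IV(a), $|\bar h(x)-\bar h(x')|\le4\theta$ whenever $|x-x'|\le N^{-22}$. Under IV(b), the function $\Gamma_\theta$ obtained by using $h_\theta$ in Definition \ref{df:gamma} satisfies $|\Gamma_\theta-\Gb|\le\theta$ and
\begin{equation}\label{eq:Gtheta}
|\Gamma_\theta(x,p)|\le C(1+|p|),\qquad|\Gamma_\theta(x,p)-\Gamma_\theta(x',p')|\le C\big(|p-p'|+(N+|p|)|x-x'|\big).
\end{equation}
In both cases $\Gb$ is continuous.
\end{lemma}

\begin{proof}
Case (b) follows from Theorem \ref{tm:cell}(iii). In case (a) we have $|h(x,\cdot)-h(x',\cdot)|\le3\theta$. This proves the claim if one of these two functions has oscillation at most $\theta$. Otherwise $\fa(x),\fa(x')\ge1/N$. Put $g=h_\theta(x,\cdot)$. The solution of \eqref{eq:cell} at $x'$ is an $N^{-22}$-subsolution and supersolution at $x$, and it is bounded by $CN$. After adding constants, Theorem \ref{tm:cell}(ii) gives $|\Lambda_x(g)-\Lambda_{x'}(g)|\le\theta$. Finally, $|\bar h(x)-\Lambda_x(g)|\le\theta$ and $|\bar h(x')-\Lambda_{x'}(g)|\le2\theta$.
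\end{proof}

\section{Convergence of the Multiscale Optimal Value Function to the Effective Solution}\label{sec:conv}

\begin{lemma}[Uniform Bound]\label{lm:bound}
The functions $v^\epsilon$, and all continuous viscosity solutions of \eqref{eq:eff}, are bounded in absolute value by $C$.
\end{lemma}

\begin{proof}
At a maximum point of $v^\epsilon-(1+\|h\|_\infty)\phi$ the boundary inequality cannot hold, since $\ip{\gamma}{n}=1$. The equation gives $\beta v^\epsilon\le C$ there, so $v^\epsilon\le C$ everywhere. The lower bound and problem \eqref{eq:eff} are treated in the same way.
\end{proof}

\begin{theorem}[Uniform Convergence and Rate]\label{tm:main}
Assume I--IV. Problem \eqref{eq:eff} has a unique continuous viscosity solution $\bar v$, and $v^\epsilon\to\bar v$ uniformly on $\X\times\T$ as $\epsilon\to0$. If V also holds, there are $C,\kappa>0$, depending on the data and $\beta$, such that
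\[
\max_{\X\times\T}|v^\epsilon(x,y)-\bar v(x)|\le C\epsilon^\kappa\qquad(0<\epsilon\le1).
\]
\end{theorem}

Under the hypotheses of \cite{CCV}, problem \eqref{eq:eff} is the effective problem of that paper, so $\bar v$ is the limit found there.

The strategy is to show that
\[
U^\epsilon(x)=\max_yv^\epsilon(x,y),\qquad V^\epsilon(x)=\min_yv^\epsilon(x,y)
\]
nearly solve \eqref{eq:eff} against test functions that are not too large, and then to compare such functions. The notion below is in the spirit of the $\delta$-solutions of Caffarelli and Souganidis \cite{CS}. Fix a closed ball $\mathbb B$ containing $\X$ in its interior.

\begin{definition}[Approximate Effective Solutions]\label{df:approx}
A continuous function $U$ on $\X$ is a $(\theta,K)$-subsolution if the following holds. Let $\varphi\in C^3(\mathbb B)$ have derivatives of orders $1,2,3$ bounded by $K$. Let $x_0$ maximize $U-\varphi$ over $\X$, and put $p=D\varphi(x_0)$. Then
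\begin{itemize}
\item either $\beta U(x_0)-\Hb(x_0,p,D^2\varphi(x_0))\le4\theta$,
\item or $\Gb(x_1,p)\le4\theta$ for some $x_1\in\partial\X$ with $|x_1-x_0|\le1/K$.
\end{itemize}
For a $(\theta,K)$-supersolution, use minima and replace ``$\le4\theta$'' by ``$\ge-4\theta$''.
\end{definition}

These properties are preserved when $K$ decreases.

\begin{proof}[Proof of Theorem \ref{tm:main}]
Let $(\theta,N)$ be admissible. Steps 1 and 2 prove that
\begin{equation}\label{eq:consistency}
\epsilon\le N^{-200}\ \Longrightarrow\ U^\epsilon\text{ is a $(\theta,N)$-subsolution and }V^\epsilon\text{ is a $(\theta,N)$-supersolution.}
\end{equation}
These steps do not use convexity, and the two claims are proved in the same way. We treat $U^\epsilon$.

\medskip\noindent\emph{Step 1 (Interior perturbation of the test function).}
Take $\varphi,x_0,p$ as in Definition \ref{df:approx}, with $K=N$ and $\varphi(x_0)=U^\epsilon(x_0)$. Put $M=D^2\varphi(x_0)$ and $\varphi_1=\varphi+|x-x_0|^4$. Then
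\begin{equation}\label{eq:quartic}
v^\epsilon(x,y)-\varphi_1(x)\le-|x-x_0|^4,
\end{equation}
and the left side vanishes at some point $(x_0,y)$. Let $\chi$ solve \eqref{eq:poisson} at $x_0$ with $f=\mathfrak H(x_0,\cdot,p,M)$, so $\|\chi\|_{C^2}\le CN$. Let $(x_1,y_1)$ maximize $v^\epsilon-\varphi_1-\epsilon\chi$. Then
\begin{equation}\label{eq:x1}
v^\epsilon(x_1,y_1)-\varphi_1(x_1)\ge-CN\epsilon,\qquad|x_1-x_0|\le N^{-23}.
\end{equation}
If the inequality for the equation holds at $(x_1,y_1)$, then
\[
\beta v^\epsilon(x_1,y_1)\le\mathfrak H\big(x_1,y_1,D\varphi_1(x_1),D^2\varphi_1(x_1)\big)+\cL^{x_1}\chi(y_1)\le\Hb(x_0,p,M)+CN^{-22}.
\]
Together with \eqref{eq:x1}, this gives the first alternative of Definition \ref{df:approx}.

Otherwise $x_1\in\partial\X$ and $\ip{\gamma(x_1,y_1)}{D\varphi_1(x_1)}\le h(x_1,y_1)$. If $\fa(x_1)<1/N$, then IV(a) holds and $\osc h(x_1,\cdot)\le\theta$. Hence $\Gb(x_1,p)\le2\theta$, which gives the second alternative. It remains to treat $\fa(x_1)\ge1/N$.

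\medskip\noindent\emph{Step 2 (Passage to the boundary layer).}
Put $R=N^5$, $\eta=N^{-22}$ and $g=h_\theta(x_1,\cdot)-\ip{\gamma(x_1,\cdot)}{p}$. Then $\|g\|_{C^2}\le CN\le N^2$. On $[0,R]\times\T$ define
\[
w_0(z,y)=\epsilon^{-1/2}\max\big\{v^\epsilon(x,y)-\varphi_1(x):\ \phi(x)=-\sqrt\epsilon\,z\big\},\qquad w=\max\{w_0,N^2(z-R)\}.
\]
The level sets are nonempty because $\sqrt\epsilon R$ is small. The function $w$ is bounded and upper semicontinuous. By \eqref{eq:quartic} and \eqref{eq:x1}, $w\le0$ and $w(0,y_1)\ge-1$. We claim that $w$ is an $\eta$-subsolution at $x_1$ with datum $g+2\theta$.

The linear function $N^2(z-R)$ is a subsolution. So we need only consider a local maximum $(\hat z,\hat y)$ of $w-f$ at which $\hat z<R$ and $w=w_0\ge-N^7$. Let $\hat x$ realize the maximum defining $w_0(\hat z,\hat y)$. By \eqref{eq:quartic}, $|\hat x-x_0|^4\le N^7\sqrt\epsilon\le N^{-93}$, and so $|\hat x-x_1|\le\eta$. The function
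\[
v^\epsilon(x,y)-\varphi_1(x)-\sqrt\epsilon\,f\big(-\phi(x)/\sqrt\epsilon,\,y\big)
\]
has a local maximum at $(\hat x,\hat y)$. If the inequality for the equation holds there, the chain rule turns it into
\[
\beta v^\epsilon\le\min_u\big\{\epsilon^{-1/2}\cA^{\hat x,u}f+\mathcal G^u\varphi_1-\partial_zf\,\mathcal G^u\phi+L\big\}.
\]
By Lemma \ref{lm:bound},
\[
\min_u\cA^{\hat x,u}f\ge-C\sqrt\epsilon\,(N+|\partial_zf|)\ge-\eta(1+|\partial_zf|).
\]
If instead the boundary inequality holds, then $\hat z=0$ and
\[
-\partial_zf\le h(\hat x,\hat y)-\ip{\gamma(\hat x,\hat y)}{D\varphi_1(\hat x)}\le g(\hat y)+\theta+CN\eta\le g(\hat y)+2\theta.
\]
This proves the claim. Theorem \ref{tm:cell}(ii) now gives $-2\theta\le\Lambda_{x_1}(g)+1/N$. Hence $\Gb(x_1,p)\le-\Lambda_{x_1}(g)+\theta\le4\theta$, and \eqref{eq:consistency} follows.

\medskip\noindent\emph{Step 3 (Comparison of approximate solutions).}
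We show that there is $k\ge1$, depending only on the data and $\beta$, with the following property. If $U$ is a $(\theta,N^k)$-subsolution, $V$ is a $(\theta,N^k)$-supersolution, and both obey the bound of Lemma \ref{lm:bound}, then
\begin{equation}\label{eq:comparison}
U\le V+C\theta\quad\text{on }\X.
\end{equation}
For $\delta\le N^{-200}$ let $\Psi_\delta$ be the function of Lemma \ref{lm:test}. Let $m(\delta)$ be the maximum of $U(x)-V(x')-\Psi_\delta(x,x')$ over $\X^2$. Let $(\hat x,\hat x')$ attain it, and put $\hat\Delta=|\hat x-\hat x'|^2/\delta$.

Suppose that $\delta^{-600}\le N^k$. Then Lemma \ref{lm:sums} applies with $A=\delta^{-4}$. Combining it with (T3) and Lemma \ref{lm:structure} gives $\beta\big(U(\hat x)-V(\hat x')\big)\le C(\hat\Delta+\theta)$. By (T1),
\[
m(\delta)\le C(\hat\Delta+\theta).
\]
Again by (T1), there is a constant $b>1$ such that $m(b\delta)\ge m(\delta)+c\hat\Delta-C\theta$ whenever $b\delta\le N^{-200}$. Eliminating $\hat\Delta$, we find positive constants $C_1,C_2$ with $m(\delta)\le C_1\big(m(b\delta)-m(\delta)\big)+C_2\theta$. Equivalently,
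\[
m(\delta)-C_2\theta\le\frac{C_1}{1+C_1}\big(m(b\delta)-C_2\theta\big).
\]
Put $\delta_i=b^{-i}N^{-200}$. Since $m(\delta_0)\le C$, after some number $i\le C\log N$ of iterations we reach $m(\delta_i)\le C_2\theta+1/N$. Moreover $\delta_i\ge N^{-k'}$ for a constant $k'$, so the choice $k=600k'$ justifies all these iterations. Taking $x=x'$ and using (T1) gives \eqref{eq:comparison}.

\medskip\noindent\emph{Step 4 (Conclusion).}
The pair $(\theta,N^k)$ is admissible. By \eqref{eq:consistency} and \eqref{eq:comparison}, $U^\epsilon\le V^{\epsilon'}+C\theta$ for all $\epsilon,\epsilon'\le N^{-200k}$. Since $\theta$ is arbitrary, $v^\epsilon$ converges uniformly to a continuous function $\bar v$ of $x$ alone, and
\begin{equation}\label{eq:final}
|v^\epsilon-\bar v|\le C\theta\qquad\text{whenever $(\theta,N)$ is admissible and }\epsilon\le N^{-200k}.
\end{equation}

To check that $\bar v$ is a subsolution, it suffices to use smooth functions $\varphi$ for which $\bar v-\varphi$ has a strict global maximum. Maximum points of $U^\epsilon-\varphi$ converge to that point. Let $\epsilon\to0$ in \eqref{eq:consistency}, with $\theta\to0$ and $N\to\infty$. The continuity of $\Hb$ and $\Gb$ gives the subsolution inequality. The supersolution inequality follows in the same way from $V^\epsilon$.

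A continuous viscosity solution of \eqref{eq:eff} is a $(\theta,K)$-subsolution and supersolution for all $\theta$ and $K$. So \eqref{eq:comparison} gives uniqueness.

Under V, take $N=C\theta^{-j}$ in \eqref{eq:final}. This gives the rate with $\kappa=1/(200kj)$ for small $\epsilon$. Lemma \ref{lm:bound} covers the remaining values of $\epsilon$.
\end{proof}

\begin{remark}
The exponent cannot exceed $1/2$ in general. Let $X$ be reflected Brownian motion in $[-1,1]$, and let $Y$ be an independent Brownian motion on the circle run at speed $1/\epsilon$. Take $L=0$ and $h=\cos2\pi y$. Then
\[
v^\epsilon=\frac{\cosh(kx)}{k\sinh k}\cos2\pi y,\qquad k^2=2\beta+4\pi^2/\epsilon,
\]
so $\bar v=0$ and $\max|v^\epsilon|\sim\sqrt\epsilon/(2\pi)$.
\end{remark}

\section{Examples}\label{sec:ex}

In both examples $\X$ is the closed unit disc in $\R^2$, $d_Y=1$ and $\mu_Y=0$.

\subsection{Control Problem with a Nonlinear Effective Boundary Condition}

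Let $\UU=[1,4]$, $\sigma_X=\sqrt u\,(I_2\ \ 0)$ and $\sigma_Y=(0,0,1)$. Let $\mu_X$ and $L$ be any functions satisfying I. Then $\rho_x\equiv1$, and at every boundary point $\cA^{x,u}=\frac12(u\,\partial_z^2+\partial_y^2)$. Put $k=3\pi/2$ and define
\[
F(y)=\sin(ky)\ \text{ on }[0,\tfrac23],\qquad F(y)=-\tfrac12\sin\big(2k(y-\tfrac23)\big)\ \text{ on }[\tfrac23,1].
\]
This is a periodic Fu\v{c}\'{\i}k eigenfunction. It belongs to $C^2(\T)$ and satisfies $F''+k^2\min_{u\in\UU}(uF)=0$ and $\int_\T F=1/\pi$. The function $k^{-1}e^{-kz}F(y)$ solves \eqref{eq:cell} with $g=F$ and $\lambda=0$. Hence $\Lambda_x(F)=0$.

For $\gamma=n$ and $h=F(y)$, the effective boundary cost is therefore $0$, although the ergodic average of $h$ is $1/\pi$.

Next, a bounded harmonic function on the half-cylinder with $-\partial_zw=-F+1/\pi$ at $z=0$ exists by Fourier series. It is a supersolution of \eqref{eq:cell} with $g=-F$ and $\lambda=-1/\pi$. By \eqref{eq:liouville}, $c_*:=-\Lambda_x(-F)\ge1/\pi$.

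Now take $h=0$ and $\gamma=n+F(y)n^\perp$, where $n^\perp$ is $n$ rotated by a right angle. Hypotheses IV(b) and V hold. The multiscale boundary condition is linear and contains no control. By positive homogeneity, the effective one is nonlinear:
\[
\ip{n}{D\bar v}+c_*\max\{\ip{n^\perp}{D\bar v},0\}=0.
\]

\subsection{Problem with Normal Noise Vanishing at One Point}

Take no control, $d_W=1$, $\gamma=n$, $L=0$ and $h=\cos2\pi y$. With $s(y)=(2+\cos2\pi y)^{-1/2}$, let
\[
\mu_X=x,\qquad\sigma_X=(1-x_1)\,s(y)\,x,\qquad\sigma_Y=s(y).
\]
All the data are smooth. Hypotheses I, II and IV(a) hold, and III fails only at $e_1=(1,0)$.

Starting from $e_1$, the solution is $X\equiv e_1$ and $l(t)=t$. The invariant density of $Y$ is $1+\frac12\cos2\pi y$, so $v^\epsilon(e_1,y)\to1/(4\beta)$.

Now let $e\ne\pm e_1$ be a unit vector. Starting from $e$, the slow variable stays on the diameter through $e$. On this diameter we obtain a one-dimensional problem that satisfies I--IV. At each endpoint its layer operator is $\frac12s(y)^2(a\,\partial_z+\partial_y)^2$ for a constant $a\ne0$. The bounded function $\frac a{2\pi}\sin2\pi(y-z/a)$ solves \eqref{eq:cell} with $g=h$ and $\lambda=0$. So $\bar h=0$, and Theorem \ref{tm:main} gives $v^\epsilon(e,y)\to0$.

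The pointwise limit along the boundary is thus discontinuous at $e_1$. No sequence $v^{\epsilon_i}$ with $\epsilon_i\to0$ converges uniformly.

\appendix
\section{Doubling of Variables for Approximate Solutions}\label{sec:app}

\subsection{A Quantitative Crandall--Ishii Lemma}

The Crandall--Ishii lemma does not apply to Definition \ref{df:approx}, because it gives no bound on the test functions behind the jets. We keep the sup-convolution step of its proof in \cite{CIL}. We then replace almost everywhere differentiation by mollification of the subsolution, a use of convexity due to Krylov \cite{Kr}.

\begin{lemma}[Doubling with Bounded Test Functions]\label{lm:sums}
Let $A\ge\max\{N_0,1/\theta\}$. Let $U$ be a $(\theta,A^{150})$-subsolution and $V$ a $(\theta,A^{150})$-supersolution, with $|U|,|V|\le A$. Let $\Psi\in C^3(\mathbb B^2)$ have derivatives of orders $1,2,3$ bounded by $A$. Suppose that for $x,x'\in\X$,
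\begin{equation}\label{eq:strict}
\Gb(x,D_x\Psi)\ge5\theta\ \text{ if }x\in\partial\X,\qquad\Gb(x',-D_{x'}\Psi)\le-5\theta\ \text{ if }x'\in\partial\X.
\end{equation}
Let $(\hat x,\hat x')$ maximize $U(x)-V(x')-\Psi(x,x')$ over $\X^2$. At this point put $p=D_x\Psi$, $p'=-D_{x'}\Psi$ and $S=D^2\Psi$. Then there are symmetric matrices with $\diag(M,-M')\le S+5\theta I$ such that
\[
\beta U(\hat x)\le\Hb(\hat x,p,M)+C\theta,\qquad\beta V(\hat x')\ge\Hb(\hat x',p',M')-C\theta.
\]
\end{lemma}

\begin{proof}
Put $r=A^{-6}$. Let $B_r$ be the closed ball of radius $r$ about $0$, and let $\mathcal Q_j$ be the quadratic form on $\R^{2d}$ with Hessian $S+jA^{-1}I$.

\emph{Step 1 (Sup-convolution).} On $\X-\hat x$ and $\X-\hat x'$ define
\begin{align*}
U_1(x)&=U(\hat x+x)-U(\hat x)-\ip{p}{x}-A^3|x|^4,\\
U_2(x')&=V(\hat x')-V(\hat x'+x')+\ip{p'}{x'}-A^3|x'|^4.
\end{align*}
Taylor's formula and $2A|a|^3\le A^{-1}|a|^2+A^3|a|^4$ give $U_1(x)+U_2(x')\le\mathcal Q_1(x,x')$. Since $U_i(0)=0$, this implies $U_i(x)\le A|x|^2$. For $\xi\in\R^d$ set
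\[
\hat U_i(\xi)=\max_x\big\{U_i(x)-\tfrac12A^4|x-\xi|^2\big\}\ge-\tfrac12A^4|\xi|^2.
\]
Young's inequality gives $\mathcal Q_1(a)\le\mathcal Q_2(b)+\frac12A^4|a-b|^2$ for $a,b\in\R^{2d}$. Hence
\begin{equation}\label{eq:Q2}
\hat U_1(\xi)+\hat U_2(\xi')\le\mathcal Q_2(\xi,\xi'),\qquad\hat U_1(0)=\hat U_2(0)=0.
\end{equation}
A point $x$ realizing $\hat U_i(\xi)$ satisfies $A|x|^2\ge\frac12A^4(|x-\xi|^2-|\xi|^2)$, so $|x|\le3|\xi|$. It also satisfies $U_i(x)\ge-\frac12A^4|\xi|^2$. In particular $\hat U_i$ is Lipschitz on $B_r$ with constant $4A^4r\le1$. Moreover, $\hat U_i+\frac12A^4|\cdot|^2$ is convex.

\emph{Step 2 (Testing the sup-convolutions).} Let $f$ have derivatives of orders $1,2,3$ bounded by $A^{100}$ on the ball about $0$ of radius $1+\operatorname{diam}\mathbb B$. Let $\xi_0\in B_r$ maximize $\hat U_1-f$ over $\{|\xi-\xi_0|\le A^{-9}\}$, and let $x_0$ realize $\hat U_1(\xi_0)$. The function $-\frac12A^4|x_0-\xi|^2-f(\xi)$ has a local maximum at $\xi_0$. Therefore
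\begin{equation}\label{eq:semiconvex}
|Df(\xi_0)|\le4A^{-2},\qquad D^2f(\xi_0)\ge-A^4I.
\end{equation}
Also, $x_0$ maximizes $U_1(x)-f(x-x_0+\xi_0)$ among points with $|x-x_0|\le A^{-9}$. Define
\[
\varphi(\hat x+x)=\ip{p}{x}+A^3|x|^4+f(x-x_0+\xi_0)+A^{140}|x-x_0|^4.
\]
The last term exceeds $A^{104}$ when $|x-x_0|>A^{-9}$. So $\hat x+x_0$ maximizes $U-\varphi$ over all of $\X$. The derivatives of $\varphi$ of orders $1,2,3$ are at most $A^{150}$, and Definition \ref{df:approx} applies. At the maximum point,
\[
D\varphi=p+O(A^{-2}),\qquad D^2\varphi=D^2f(\xi_0)+O(A^{-2}),\qquad U(\hat x+x_0)\ge U(\hat x)-A^{-1}.
\]
The second alternative would give $x_1\in\partial\X$ within $4r$ of $\hat x$ such that $\Gb(x_1,D_x\Psi(x_1,\hat x'))\le4\theta+CA^{-2}$. This contradicts \eqref{eq:strict}. Therefore
\begin{equation}\label{eq:test1}
\beta U(\hat x)\le\Hb\big(x,p,D^2f(\xi_0)\big)+C\theta\quad\text{for some }x\in\X\text{ with }|x-\hat x|\le3r.
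\end{equation}
If $f$ tests $\hat U_2$ in place of $\hat U_1$, the same argument gives \eqref{eq:semiconvex} and
\begin{equation}\label{eq:test2}
\beta V(\hat x')\ge\Hb\big(x',p',-D^2f(\xi_0)\big)-C\theta\quad\text{for some }x'\in\X\text{ with }|x'-\hat x'|\le3r.
\end{equation}

\emph{Step 3 (Smoothing the subsolution).} Let $F$ be $\hat U_1$ composed with the projection onto $B_r$. It is bounded and $1$-Lipschitz. Let $F_s$ denote its mollification at radius $s$, and put
\[
s=A^{-14},\qquad t=A^{-43},\qquad s'=A^{-44}.
\]
Fix a Borel map $\mathbf u$. By Lemma \ref{lm:structure}, the matrix $a=\bar a^{\mathbf u}(\hat x)+CrI$ dominates $\bar a^{\mathbf u}(x)$ for $|x-\hat x|\le3r$. Put $\mathcal D=\frac12\Tr(aD^2)$. Whenever $f$ tests $\hat U_1$ as in Step 2, \eqref{eq:semiconvex} gives $\Tr\big((a-\bar a^{\mathbf u}(x))D^2f(\xi_0)\big)\ge-CrA^4$. So \eqref{eq:test1} and \eqref{eq:bellman} imply
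\begin{equation}\label{eq:linear}
\mathcal Df(\xi_0)\ge m_{\mathbf u}:=\beta U(\hat x)-\ip{\bar\mu^{\mathbf u}(\hat x)}{p}-\bar L^{\mathbf u}(\hat x)-C\theta.
\end{equation}

The resolvent $\mathcal R=(1-t\mathcal D)^{-1}=\int_0^\infty e^{-\tau}e^{\tau t\mathcal D}d\tau$ is convolution with a probability measure whose first absolute moment is at most $C\sqrt t$. Take $f=\mathcal RF_{s'}$. Then $|f-F|\le C\sqrt t$, and the derivatives of $f$ of orders $1,2,3$ are at most $CA^{88}$.

For $\bar\xi\in B_{r/4}$, let $\xi_0$ maximize $F-f-A^{-1}|\cdot-\bar\xi|^2$ over $B_r$. Then $|\xi_0-\bar\xi|^2\le CA\sqrt t\le r^2/16$. Thus \eqref{eq:linear} applies to $f+A^{-1}|\cdot-\bar\xi|^2$, and $\mathcal Df(\xi_0)\ge m_{\mathbf u}-C/A$. Since $F_{s'}-f=-t\mathcal Df$,
\[
(F-f)(\bar\xi)\le(F-f)(\xi_0)\le s'-t(m_{\mathbf u}-C/A).
\]
Hence $\mathcal RF-F\ge t(m_{\mathbf u}-C/A)-2s'$ on $B_{r/4}$. By convolution the same inequality holds for $F_s$ on $B_{r/8}$. Now
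\[
\mathcal RF_s-F_s=t\mathcal DF_s+t^2\mathcal R\mathcal D^2F_s,\qquad|\mathcal D^2F_s|\le Cs^{-3},\qquad s'/t=ts^{-3}=1/A.
\]
We conclude that $\mathcal DF_s\ge m_{\mathbf u}-C/A$ on $B_{r/8}$, for every $\mathbf u$.

\emph{Step 4 (The matrices).} Let $(\xi_*,\xi'_*)$ maximize $F_s(\xi)+\hat U_2(\xi')-\mathcal Q_4(\xi,\xi')$ over $B_r\times B_r$. By \eqref{eq:Q2}, $|\xi_*|^2+|\xi'_*|^2\le2sA<(r/8)^2$. Put $M=D^2F_s(\xi_*)$, and let $S_{ij}$ be the blocks of $S+5A^{-1}I$. Semiconvexity and maximality give $-A^4I\le M\le S_{11}-A^{-1}I$. Thus $r|M|\le A^{-2}$. Step 3 and \eqref{eq:bellman} now give the required inequality for $U$.

Define
\[
G(\xi,\xi')=\mathcal Q_4(\xi,\xi')+\tfrac1{2A}\big(|\xi-\xi_*|^2+|\xi'-\xi'_*|^2\big)-F_s(\xi),\qquad T=-(S_{11}-M)^{-1}S_{12}.
\]
Then $|T|\le A^2$. The function $f(\xi')=G\big(\xi_*+T(\xi'-\xi'_*),\xi'\big)$ tests $\hat U_2$ at $\xi'_*$ as in Step 2. Indeed, its derivatives of orders $1,2,3$ are at most $CA^{34}$, and both arguments of $G$ stay in $B_r$ when $|\xi'-\xi'_*|\le A^{-9}$. Put
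\[
-M'=D^2f(\xi'_*)=S_{22}-S_{21}(S_{11}-M)^{-1}S_{12}.
\]
This is a Schur complement, so $\diag(M,-M')\le S+5A^{-1}I$. Also $-A^4I\le-M'\le S_{22}$ by \eqref{eq:semiconvex}. Replacing $x'$ by $\hat x'$ in \eqref{eq:test2} therefore costs at most $CrA^4\le C\theta$. This gives the inequality for $V$.
\end{proof}

\subsection{Test Functions for the Boundary Condition}

The exponential weight below is that of Lions and Sznitman \cite{LS}. The construction under IV(b) follows Barles \cite{Ba}. We give the details because we need explicit bounds.

\begin{lemma}[Penalization Functions]\label{lm:test}
Let $(\theta,N)$ be admissible and $0<\delta\le N^{-200}$. There is $\Psi_\delta\in C^3(\mathbb B^2)$, with derivatives of orders $1,2,3$ bounded by $\delta^{-4}$, that has the following properties on $\X^2$. Here $\Delta=|x-x'|^2/\delta$.
\begin{itemize}
\item[(T1)] $c\Delta-C\theta\le\Psi_\delta\le C(\Delta+\theta)$.
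\item[(T2)] The inequalities \eqref{eq:strict} hold.
\item[(T3)] $|D_x\Psi_\delta+D_{x'}\Psi_\delta|+|x-x'|(1+|D_x\Psi_\delta|)\le C(\Delta+\theta)$, and
\[
D^2\Psi_\delta[(\xi,\xi'),(\xi,\xi')]\le C\delta^{-1}|\xi-\xi'|^2+C(\Delta+\theta)(|\xi|^2+|\xi'|^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the product rule, (T3) holds for any fixed $C^2$ function times $\Delta$, and for any fixed $C^2$ function times $\theta$. So in each case only the middle term of $\Psi_\delta$ needs checking for (T3).

\emph{Case IV(a).} Extend $\bar hn$ to $\R^d$ by a measurable choice of nearest boundary point, and mollify at radius $N^{-22}/2$. By Lemma \ref{lm:modulus}, the resulting field $E$ satisfies
\[
|E|\le C,\qquad\|E\|_{C^3}\le N^{67},\qquad|E-\bar hn|\le C\theta\ \text{ on }\partial\X.
\]
Fix a smooth function $\tilde\phi\ge0$ with $\ip{D\tilde\phi}{n}\ge1$ on $\partial\X$. Put
\[
\Psi_\delta=e^{K_1(\tilde\phi(x)+\tilde\phi(x'))}\Delta+\ip{E(x)}{x-x'}+K_2\theta\big(\tilde\phi(x)+\tilde\phi(x')\big).
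\]
Its derivatives of orders $1,2,3$ are $O(1/\delta)$. Since $N^{134}\delta\le\theta$, we have
\[
N^{67}|x-x'|\le\Delta+\theta,\qquad N^{67}|\xi||\xi-\xi'|\le\delta^{-1}|\xi-\xi'|^2+\theta|\xi|^2.
\]
These inequalities give (T1) and (T3).

For $x\in\partial\X$ and $x'\in\X$, Taylor's formula for $\phi$ gives $\ip{x-x'}{n(x)}\ge-C|x-x'|^2$. So for $K_1$ large, the derivative of the first term of $\Psi_\delta$ along $n(x)$ is at least $\Delta$. Hence $\ip{D_x\Psi_\delta}{n(x)}\ge\bar h(x)+(K_2-C)\theta$. In the same way, $-\ip{D_{x'}\Psi_\delta}{n(x')}\le\bar h(x')-(K_2-C)\theta$ for $x'\in\partial\X$. Taking $K_2$ large gives (T2).

\emph{Case IV(b).} Extend $\Gamma_\theta$ to $x\in\R^d$ using the nearest point projection and a cutoff. This preserves \eqref{eq:Gtheta}. For $q\in\R^d$ and $t\in\R$ put $P=(N^2+|q|^2+t^2)^{1/2}$ and $\ell=(t^2+\theta^2)^{1/2}\le P$. With a standard mollifier $\varrho$, define
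\[
G(x,q,t)=\iint\Gamma_\theta(x+\ell a/P,\ q+\ell b)\,\varrho(a)\varrho(b)\,da\,db.
\]
The values of $\Gamma_\theta$ in this integral differ from $\Gamma_\theta(x,q)$ by $O(\ell)$. Change variables so that derivatives fall on the kernel, which has mass one. Each derivative in $x$ costs a factor $CP/\ell$, and each derivative in $(q,t)$ costs a factor $C/\ell$. Thus
\begin{equation}\label{eq:G}
|G-\Gamma_\theta(x,q)|\le C\ell,\qquad|D_x^iD_{(q,t)}^jG|\le CP^i\ell^{1-i-j}\quad(1\le i+j\le3).
\end{equation}
Let $J=K_2t^2-tG$. Substitute $q=(x-x')/\delta$ and $t=(\phi(x)-\phi(x'))/\delta$, and put
\[
\Psi_\delta=\tfrac12e^{K_1(\phi(x)+\phi(x'))}\Delta+\delta J(x,q,t)+K_3\theta\big(\phi(x)+\phi(x')\big),
\]
where $K_1\ge1$. We have $|t|\le C|q|$, $\delta P\le C$ and $\delta P^2\le C(\Delta+\theta)$.

If $x\in\partial\X$ then $t\ge0$, and if $x'\in\partial\X$ then $t\le0$. In both cases $\phi(x)+\phi(x')=-\delta|t|$. Write $Z=\frac12K_1\Delta+2K_2|t|+K_3\theta$. Differentiation and \eqref{eq:G} give, respectively,
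\[
D_x\Psi_\delta=q+(Z-G)n(x)+O(K_1^2|t|),\qquad-D_{x'}\Psi_\delta=q-(Z+G)n(x')+O(K_1^2|t|).
\]
In these two cases $\Gb(x,q)$, respectively $\Gb(x',q)$, differs from $G$ by at most $C(|t|+\theta+\Delta)$. The constants in these estimates do not depend on $K_1,K_2,K_3$. So (T2) follows by choosing $K_1$ large, and then $K_2$ and $K_3$ large. Since
\[
\delta|tG|\le C\delta|t|(1+|q|)\le K_2\delta t^2+CK_2^{-1}(\delta+\Delta),
\]
a further increase of $K_2$ gives (T1).

By \eqref{eq:G}, $|D_{(q,t)}J|\le CP$, $|D_xJ|\le CP^2$, and $|D_x^iD^j_{(q,t)}J|\le CP^i$ for $i+j=2$. The gradient bounds in (T3) follow, because
\[
(D_x+D_{x'})(\delta J)=\delta\,\partial_xJ+\partial_tJ\,\big(D\phi(x)-D\phi(x')\big)=O(\delta P^2),\qquad|D_x(\delta J)|\le CP.
\]
For the Hessian, let dots denote derivatives in the direction $(\xi,\xi')$. Put $\Xi=\delta^{-1}|\xi-\xi'|+P(|\xi|+|\xi'|)$. Since $\phi\in C^3_b$,
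\[
P|\dot x|+|\dot q|+|\dot t|\le C\Xi,\qquad P|\ddot t|\le C\Xi^2.
\]
Hence $|\delta\ddot J|\le C\delta\Xi^2$, which gives the Hessian bound in (T3). Finally, $|D_x^iD^j_{(q,t)}J|\le CP^i/\theta$ for $i+j=3$. So the derivatives of $\Psi_\delta$ of orders $1,2,3$ are at most $C\delta^{-2}\theta^{-1}\le\delta^{-4}$.
\end{proof}

\end{document}
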